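\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Ex{\mathbf{E}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\BB{\mathbb{B}}
\def\GG{\mathbb{G}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\vt{\vartheta}
\def\ve{\varepsilon}
\def\rd{{\rm d}}
\def\TV{{\rm TV}}
\def\Leb{{\rm Leb}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Frequency Estimation for a Sampled Cosine with Gaussian Amplitude and
Small Noise: Exact Bayes Risk and Lattice Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cosine with known phase is multiplied by a hidden centered stationary
Gaussian sequence, whose spectral density is known, continuous and positive.
We observe $N$ samples of the product in white Gaussian noise of known level
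$\ve\geq0$. Let $N\to\infty$ and $\ve\to0$ in an arbitrary way. For any
continuous positive prior on a compact band free of aliasing, we prove that the
smallest average mean square error of frequency estimation is equivalent to
$A\ve N^{-3}+BN^{-4}\ln N$, with explicit $A$ and $B$. If $\ve N\to\infty$, the
Bayes estimator is asymptotically normal with rate $\sqrt\ve N^{-3/2}$ outside
a set of frequencies of vanishing measure. If $\ve N$ has a finite limit, the
rate under the prior is $N^{-2}$. The limit law is then built from a random
lattice and has the tail $Bx^{-2}$, and for almost every fixed frequency the
error multiplied by $N^2$ has no limit law.
\end{abstract}

\section{Introduction}

A receiver which measures a Doppler shift through a fading channel sees a
carrier with a random amplitude. The basic question is how accurately the
frequency can be found when the record is long and the noise is weak.

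Chernoyarov and Kutoyants \cite{CK} start from a cosine multiplied by a hidden
Gaussian process and observed on $[0,T]$ in white noise of level $\ve$. They
replace the cosine by a strictly positive periodic function, fix $T$, and
obtain the rate $\sqrt\ve$ for the maximum likelihood estimator; see
\cite{K19,K20} for later developments. They note that for $\ve=0$ the frequency
is found without error. They single out $T\to\infty$ as the main problem, and
by formal successive limits they arrive at an error of order
$\sqrt\ve\,T^{-3/2}$.

Here we study the joint limit for the cosine itself, when the signal is
sampled. The observations $X^N=(X_1,\dots,X_N)$ are
\begin{equation}\label{model}
X_n=\cos(\pi\vt n)\,Y_n+\ve W_n,\qquad
\vt\in\Theta=(\alpha,\beta),\quad 0<\alpha<\beta<\tfrac12 .
\end{equation}
This is the signal $\cos(2\pi\vt t)Y(t)$ read at the times $t=n/2$. The
condition on $\Theta$ excludes aliasing. The $W_n$ are i.i.d.\ $\cN(0,1)$ and
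independent of $Y$, and the level $\ve=\ve_N\in[0,1]$ is known. The sequence
$Y$ is centered, stationary and Gaussian, with
$$
\Ex Y_nY_m=\int_0^1e^{2\pi i(n-m)x}g(x)\,\rd x ,
$$
where $g$ is known, 1-periodic, continuous and positive. The results depend on
$g$ only through the variance and the Kolmogorov interpolation error,
$$
\sigma^2=\int_0^1g(x)\,\rd x,\qquad
s^2=\Big(\int_0^1\frac{\rd x}{g(x)}\Big)^{-1}\leq\sigma^2 .
$$

{\bf Example 1.} For the stationary Ornstein--Uhlenbeck process
$\rd Y=-aY\rd t+b\,\rd V$ read at the times $n/2$ we have $\sigma^2=b^2/(2a)$
and $s^2=\sigma^2\tanh(a/2)$. The stationary second order process of
\cite[Example 2]{CK} is also covered.

{\bf Example 2.} For independent amplitudes $s=\sigma$.

Fix a prior probability density $\nu$, continuous and positive on
$[\alpha,\beta]$, and denote by $\Pb$ the joint law of $(\vt,X^N)$. Let
$\mathsf p(\vt,X^N)$ be the likelihood. The Bayes estimator (BE) and its risk
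are
$$
\tilde\vt_N=\frac{\int_\Theta\vt\,\mathsf p(\vt,X^N)\nu(\vt)\rd\vt}
{\int_\Theta\mathsf p(\vt,X^N)\nu(\vt)\rd\vt},\qquad
\mathcal R_N=\int_\Theta\Ex_\vt(\tilde\vt_N-\vt)^2\nu(\vt)\rd\vt .
$$
No estimator has an average risk smaller than $\mathcal R_N$.

Our main result is that, as $N\to\infty$ and $\ve\to0$,
$$
\mathcal R_N\sim\frac{3s}{\pi^2\sigma^2}\,\frac{\ve}{N^3}
+\frac{c_*s^2}{\sigma^2+s^2}\,\frac{\ln N}{N^4},
$$
where $c_*\approx0.12$ is an explicit absolute constant. No relation between
$\ve$ and $N$ is required, and $\ve=0$ is allowed. For the distribution of the
error under $\Pb$ there are two asymptotics.
\begin{description}
\item[a)] $\ve N\to\infty$. The error has the order $\sqrt\ve N^{-3/2}$
suggested by \cite{CK} and is asymptotically normal.
\item[b)] $\ve N\to\tau\in[0,\infty)$. The error has the order $N^{-2}$. Its
limit law is a mixture over the space of lattices and has infinite variance.
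\end{description}

The reason is arithmetic. A sample taken near a zero of the carrier is very
informative, and the Fisher information behaves like
$\sum_n n^2/(\cos^2\pi\vt n+\ve^2)$. In case a) many samples fall within $\ve$
of a zero, and a law of large numbers holds. In case b) a few samples carry
most of the information, and their positions form a lattice. Near a fraction
$p/q$ with $q\ll N$ there is an interval of frequencies on which the samples
avoid the zeros. These intervals produce the logarithm.

Models such as \eqref{model} and their complex versions are known in signal
processing as harmonics in multiplicative and additive noise. Least squares
estimators were studied in \cite{BS,GSN} and Cram\'er--Rao bounds in
\cite{ZG,CGFL}. To our knowledge, the large sample results of this literature
keep the noise level fixed, and the best order of variance in them is $N^{-3}$.
This is also the order for smooth deterministic signals \cite{IH,Se}. The rate
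$T^{-2}$ is known for discontinuous signals in continuous time \cite{HK}, with
a different limit experiment.

We use the likelihood ratio approach of Ibragimov and Khasminskii \cite{IH} and
the idea of controlling a posterior by tests, due to Schwartz and Le Cam (see
\cite{LC}). The description of close returns of a rotation by random lattices
comes from homogeneous dynamics \cite{M,MS}.

Section 2 contains the Gaussian and arithmetic estimates and defines the limit
model. The theorems are stated and proved in Section 3.

\section{Auxiliary results}

Throughout, $N$ is large. Unless stated otherwise, the positive constants $c,C$
depend only on $\alpha,\beta,g,\nu$, and they may change from line to line.
Let $\langle x\rangle$ be the distance from $x$ to $\ZZ$. Put
$$
f_n=f_n(\vt)=\cos(\pi\vt n),\qquad d_n=\langle n\vt-\tfrac12\rangle,\qquad
\lambda_n^2=f_n^2+\ve^2,\qquad K(\vt)=\sum_{n=1}^N\frac{n^2}{\lambda_n^2}.
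$$
Then $|f_n|=\sin(\pi d_n)$. A dot denotes the derivative in $\vt$. For each $N$
we ignore the finitely many $\vt$ at which some $f_n$, $n\leq N$, vanishes.

{\bf Gaussian estimates.} For a positive definite $V$ and a symmetric $H$ let
$\|H\|_V=\|V^{-1/2}HV^{-1/2}\|_{\rm HS}$ (Hilbert--Schmidt norm). Write
$\TV(\Pb,\Qb)=\int|\rd\Pb-\rd\Qb|$. We have
\begin{equation}\label{mon}
\|H\|_{V_1}\leq a\|H\|_{V_2}\ \text{ if }V_2\leq aV_1,\qquad
\TV\big(\cN(0,V),\cN(0,V')\big)\leq C\|V'-V\|_V .
\end{equation}
The first bound holds because $\|V_1^{-1/2}V_2^{1/2}\|_{\rm op}^2\leq a$. The
second follows from Pinsker's inequality if $\|V'-V\|_V\leq1/2$, and is trivial
otherwise.

Let $\Sigma$ be the covariance matrix of $(Y_1,\dots,Y_N)$. Its spectrum lies
between $\min g$ and $\max g$. For any vector $f$ with nonzero entries, the law
$\Pb_f$ of $(f_nY_n+\ve W_n)_{n\leq N}$ has covariance
$V_f=D\Sigma D+\ve^2\II$, where $D={\rm diag}(f_n)$. With
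$\Lambda={\rm diag}(\lambda_n)$ we have $c\Lambda^2\leq V_f\leq C\Lambda^2$.
Hence, for $D_1={\rm diag}(a_n)$ and $D_2={\rm diag}(b_n)$,
\begin{equation}\label{diag}
\|D_1\Sigma D_2+D_2\Sigma D_1\|_{V_f}\leq
C\Big(\sum_n\frac{a_n^2}{\lambda_n^2}\Big)^{1/2}\max_n\frac{|b_n|}{\lambda_n}.
\end{equation}
The same bound holds for the corresponding operator norm, with
$\max|a_n|/\lambda_n$ as the first factor. If $E={\rm diag}(f_n'-f_n)$, then
$V_{f'}-V_f=E\Sigma D+D\Sigma E+E\Sigma E$. Therefore
\begin{equation}\label{tv}
\TV(\Pb_f,\Pb_{f'})\leq C\Big(\sum_n\frac{(f'_n-f_n)^2}{\lambda_n^2}\Big)^{1/2},
\qquad \TV(\Pb_\vt,\Pb_{\vt'})\leq C|\vt'-\vt|\sqrt{K(\vt)} .
\end{equation}

Call a sequence of sets $I\subset\{1,\dots,N\}$ \emph{sparse} if the smallest
distance between points of $I\cup\{0,N+1\}$ tends to infinity. Given the $Y_n$
with $n\in\{1,\dots,N\}\setminus I$, the vector $Y_I$ is $\cN(\mu,S)$, where
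$S^{-1}=(\Sigma^{-1})_{II}$ and $\mu\sim\cN(0,\Sigma_{II}-S)$.

\begin{lemma}\label{interp}
For sparse sets, $\|\Sigma_{II}-\sigma^2\II\|_{\rm op}\to0$ and
$\|S-s^2\II\|_{\rm op}\to0$.
\end{lemma}
{\bf Proof.} Let $\mathcal T(F)$ be the convolution operator on $\ell^2(\ZZ)$
with symbol $F$. Its norm is $\sup|F|$. If $P$ is a trigonometric polynomial,
then $\mathcal T(P)_{II}=(\int P)\II$ for large $N$. Uniform approximation of
$g$ gives the first limit.

Now take $P$ with $|Pg-1|\leq\eta$, and a vector $x$ supported in $I$. For large
$N$ the vector $\mathcal T(P)x$ is supported in $[1,N]$. So
$\Sigma\mathcal T(P)x$ is the restriction of $\mathcal T(gP)x$ to $[1,N]$, and
it is within $\eta|x|$ of $x$. Thus
$|\Sigma^{-1}x-\mathcal T(P)x|\leq C\eta|x|$. Since $|\int P-s^{-2}|\leq C\eta$,
we get $\|S^{-1}-s^{-2}\II\|_{\rm op}\leq C\eta$. \qed

{\bf Arithmetic estimates.} All fractions $p/q$ are irreducible. Put $y_q=1/2$
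for odd $q$ and $y_q=1$ for even $q$. For $q\leq N/4$ define the \emph{gap}
$$
G_{p/q}=\Big\{\vt=\frac pq+\frac{y}{qN}:\ |y|<y_q\Big\},
$$
and on it put $\Delta(y)=\min(|y|,y_q-|y|)$. The gaps are disjoint, because
$|p/q-p'/q'|\geq1/(qq')$ and $q+q'<N$. Let $v(\vt)=1/q$ on $G_{p/q}$ and
$v(\vt)=1/N$ outside the gaps. We shall use
$$
r(\vt)^2=\frac{\ve+v(\vt)}{N^3},\qquad r_*^2=\frac{\ve+1/N}{N^3},\qquad
\psi_N=\frac{\ve}{N^3}+\frac{\ln N}{N^4},
$$
and $L(\vt)=1+r(\vt)\sqrt{K(\vt)}$. The function $r$ will be the local scale of
the error.

By Dirichlet's theorem, for every $Q\geq1$ there is $p/q$ with $q\leq Q$ and
$|q\vt-p|<1/Q$. If $|\vt-p/q|\leq q^{-2}$, then for $q$ consecutive integers $n$
the points $n\vt$ mod 1 are within $1/q$ of the points of a shifted grid of
step $1/q$. Consequently
\begin{equation}\label{block}
\text{an arc of length $\ell$ contains between $q\ell-3$ and $q\ell+3$ of them.}
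\end{equation}

\begin{lemma}\label{count}
If $800\,v(\vt)\leq\ell\leq1/4$, then at least $N\ell/800$ integers
$n\in[N/16,N]$ satisfy $\ell/800\leq d_n\leq\ell$.
\end{lemma}
{\bf Proof.} Write $\vt=p/q+y/(qN)$ with $q\leq N/4$ and $|y|<4$. Here $p/q$ is
the center of the gap containing $\vt$ if there is one, and is given by
Dirichlet's theorem otherwise.

Suppose $q\ell\geq12$. By \eqref{block}, each block of $q$ consecutive integers
contains at least $q\ell/4$ indices with $d_n\in[\ell/2,\ell]$. There are at
least $N/(4q)$ disjoint blocks in $(N/2,N]$, and this is enough.

Suppose $q\ell<12$. Then $\vt$ is in no gap, so $y_q\leq|y|<4$ and
$n_*=Ny_q/|y|\in(N/8,N]$. There is a residue class of $n$ mod $q$ on which
$np/q-1/2\equiv-{\rm sgn}(y)\,y_q/q$ mod 1. On this class
$d_n=\langle|y|(n_*-n)/(qN)\rangle$. Take its members with
$\ell qN/400\leq n_*-n\leq\ell qN/200$. They lie in $[N/16,N]$ and have
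$d_n\in[\ell/800,\ell/50]$. Their number is at least
$N\ell/400-1\geq N\ell/800$. \qed

\begin{lemma}\label{size}
{\rm(i)} $\Leb\{\vt\in\Theta:\ r_*^2K(\vt)>x^2\}\leq C/x$ for $x\geq1$.

{\rm(ii)} On $G_{p/q}$ we have $n/|f_n|\leq CNq/\Delta(y)$ for $n\leq N$, and
$K\leq CN^3q/\Delta(y)^2$.

{\rm(iii)} Let $\Theta^0=\{\vt\in\Theta:\ v(\vt)\leq\ve+1/N\}$. Then
$$
\int_{\Theta^0}\sqrt L\,\rd\vt\leq C,\qquad
\int_{G_{p/q}}\sqrt L\,\rd\vt\leq\frac C{qN}\ \text{ if }q\ve<1,\qquad
\int_\Theta r^2\sqrt L\,\rd\vt\leq C\psi_N .
$$
\end{lemma}
{\bf Proof.} (i) The set where $\min_n|f_n|<1/(xN)$ has measure at most $1/x$.
Outside it $\lambda_n^2\geq(f_n^2+a^2)/4$, where $a=(\ve+1/N)/x$. Since
$\int_0^1(f_n^2+a^2)^{-1}\rd\vt\leq1/a$, the integral of $r_*^2K$ over the
complement is at most $Cx$. Now apply Markov's inequality.

(ii) Put $t_n=n/N$. The partial fraction expansion of $1/\cos^2$ gives
\begin{equation}\label{pf}
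\frac{\pi^2n^2}{f_n^2}=\sum_{m\in\ZZ}\frac{n^2}{(n\vt-m-\frac12)^2}
=N^2q^2\sum_{k\in np-q/2+q\ZZ}\frac{t_n^2}{(k+t_ny)^2}.
\end{equation}
A given $k\in\ZZ+q/2$ occurs for the $n$ of exactly one residue class
$\mathcal C_k$ mod $q$. Hence
\begin{equation}\label{riem}
\frac{\pi^2}{N^3q}\sum_{n=1}^N\frac{n^2}{f_n^2}=\sum_{k\in\ZZ+q/2}\Phi_k,\qquad
\Phi_k=\frac qN\sum_{n\in\mathcal C_k\cap[1,N]}\frac{t_n^2}{(k+t_ny)^2}.
\end{equation}
For $k\neq0$ we have $|k|\geq y_q$, so $|k+ty|\geq|k|\Delta(y)$ for
$t\in[0,1]$. For $k=0$ the summand equals $y^{-2}$. In all cases
\begin{equation}\label{dom}
\frac{t_n^2}{(k+t_ny)^2}\leq\frac{C}{(1+k^2)\Delta(y)^2},
\end{equation}
and (ii) follows.

(iii) On $\Theta^0$ we have $r^2\leq2r_*^2$, so the first bound follows from
(i). If $q\ve<1$, then on $G_{p/q}$ we have $r^2\leq2/(N^3q)$ and
$L\leq C/\Delta(y)$. This gives the second bound. Such gaps cover
$\Theta\setminus\Theta^0$, and at most $Cq$ gaps with denominator $q$ meet
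$\Theta$. So the last integral is at most
$Cr_*^2+C\sum_{q\leq N}(qN^4)^{-1}$. \qed

{\bf The limit model.} Consider the space of shifted lattices
$$
\mathcal X=\big\{\big(\ZZ^2+(0,\tfrac12)\big)\mathsf g:\
\mathsf g\in{\rm SL}_2(\RR)\big\}.
$$
It is $\Gamma\backslash{\rm SL}_2(\RR)$, where $\Gamma$ has index 3 in
${\rm SL}_2(\ZZ)$ and contains the principal congruence subgroup of level 2.
Let $\mathsf m$ be its invariant probability measure. A frequency $\vt$
determines the point
$$
\cL_N(\vt)=\Big\{\Big(\frac nN,\ N\big(n\vt+m+\tfrac12\big)\Big):\
n,m\in\ZZ\Big\}\in\mathcal X ,
$$
which corresponds to
$\mathsf g=\left(\begin{smallmatrix}1&\vt\\0&1\end{smallmatrix}\right)
{\rm diag}(1/N,N)$. We need the equidistribution of expanding horocycles
\cite[Section 5]{MS}: if $\vt$ has density $\nu$, then
\begin{equation}\label{horo}
\big(\vt,\cL_N(\vt)\big)\Longrightarrow\nu(\vt)\rd\vt\otimes\mathsf m .
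\end{equation}

Denote points of the plane by $(t,z)$. Call $\cL\in\mathcal X$ \emph{regular} if
it has no point on the lines $t=0$, $t=1$, $z=0$, and no two points with the
same $t$. Almost every $\cL$ is regular. Enumerate the points $(t_i,z_i)$ of
such an $\cL$ in the strip $0<t<1$ by increasing $|z_i|$. Fix $\tau\geq0$ and
take independent $\mu_i\sim\cN(0,\sigma^2-s^2)$. Let $\mathsf n_i(\cdot,u)$ be
the density of
$$
\cN\big(\pi(z_i+t_iu)\mu_i,\ \pi^2s^2(z_i+t_iu)^2+\tau^2\big).
$$
Given the $\mu_i$, let the $x_i$ be independent with densities
$\mathsf n_i(\cdot,0)$. Put
\begin{equation}\label{Zlim}
Z_\cL(u)=\prod_i\frac{\mathsf n_i(x_i,u)}{\mathsf n_i(x_i,0)},\qquad
\tilde u(\cL,\tau)=\frac{\int_\RR uZ_\cL(u)\,\rd u}{\int_\RR Z_\cL(u)\,\rd u}.
\end{equation}
Let $u$ differ from all $-z_i/t_i$. For large $i$, the squared Hellinger
distance between the two laws of $(\mu_i,x_i)$ is at most $Cu^2/z_i^2$. Also
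$\sum z_i^{-2}<\infty$, since each unit square contains a bounded number of
points of $\cL$. By Kakutani's theorem the product converges a.s.\ and in
$L^1$, with $Z_\cL(u)>0$ and $\Ex Z_\cL(u)=1$. The finiteness of the integrals
in \eqref{Zlim} is proved with Theorem \ref{T2}.

\section{Main results}

Introduce the functions
$$
h_q(y)=\int_0^1\frac{t^2\,\rd t}{\sin^2\pi(ty+q/2)},\qquad
{\rm I}_q(y)=\pi^2\Big(1+\frac{\sigma^2}{s^2}\Big)h_q(y),\qquad 0<|y|<y_q .
$$
They depend on $q$ only through its parity, and $h_q\geq1/3$. Put
$$
A=\frac{3s}{\pi^2\sigma^2},\qquad B=\frac{c_*s^2}{\sigma^2+s^2},\qquad
c_*=\frac{8}{\pi^4}\int_0^{1/2}\frac{\rd y}{h_1(y)}
+\frac{4}{\pi^4}\int_0^1\frac{\rd y}{h_2(y)} .
$$
The assumptions of Section 1 on the model \eqref{model} and on the prior are in
force.

\begin{theorem}\label{T1}
For any sequence $\ve=\ve_N\geq0$ tending to zero,
$$
\mathcal R_N=\Big(A\,\frac{\ve}{N^3}+B\,\frac{\ln N}{N^4}\Big)\big(1+o(1)\big).
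$$
\end{theorem}

{\bf Proof.} We first bound the error at every frequency. Then we find its
limit on the two sets of frequencies which contribute to the risk.

\begin{lemma}\label{sep}
Let $\vt\neq\vt_1$ be in $\Theta$, and put $\rho=\min(N|\vt_1-\vt|,1)$ and
$w=\ve+v(\vt)+\rho$. There is a set $J\subset\{1,\dots,N\}$ with $|J|\geq cNw$
on which
$$
|f_n(\vt)|\leq Cw,\qquad |f_n(\vt_1)^2-f_n(\vt)^2|\geq cw\rho .
$$
\end{lemma}
{\bf Proof.} Let $\delta=|\vt_1-\vt|$. If $1600w\leq1/4$, take the indices of
Lemma \ref{count} with $\ell=1600w$. As the frequency moves from $\vt$ to
$\vt_1$, each such $d_n$ stays in $[w,1/3]$ and changes by
$n\delta\geq\rho/16$. On this interval the derivative of $\sin^2\pi d$ is at
least $cw$, and the claim follows.

Otherwise $c\leq w\leq3$. The numbers
$$
a_n=f_n(\vt)^2-f_n(\vt_1)^2=\sin\big(\pi(\vt+\vt_1)n\big)
\sin\big(\pi(\vt_1-\vt)n\big)
$$
satisfy $|a_n|\leq\pi\rho$, so it suffices to show $\sum a_n^2\geq cN\rho^2$.
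Note that $2\vt$, $2\vt_1$ and $\vt+\vt_1$ lie in
$[2\alpha,2\beta]\subset(0,1)$. Let $N\delta\leq2/3$. In absolute value, the
second factor of $a_n$ is at least $c\rho$ for $n\geq N/2$, and the first is at
least $c$ for one of any two consecutive $n$. If $N\delta>2/3$, summation of
geometric series gives
$$
4\sum_na_n^2=N-\sum_n\cos(2\pi\delta n)+O(1)\geq N-\frac1{2\delta}-C
\geq\frac N4-C .
$$
This proves the lemma. \qed

Define the normalized likelihood ratio
$Z_N(u)=\mathsf p(\vt+ru,X^N)/\mathsf p(\vt,X^N)$, where $r=r(\vt)$. Put
$Z_N(u)=0$ if $\vt+ru\notin\Theta$.

\begin{lemma}\label{tail}
For $x\geq1$ and $0<\eta\leq1$,
\begin{align}
\Pb_\vt\Big(\int_{|u|>x}(1+|u|)Z_N(u)\,\rd u>\eta\Big)
&\leq C\eta^{-1}e^{-c\sqrt x},\label{t1}\\
\Pb_\vt\big(|\tilde\vt_N-\vt|>x\,r(\vt)\big)&\leq CL(\vt)\,e^{-c\sqrt x}.\label{t2}
\end{align}
\end{lemma}
{\bf Proof.} Fix $\vt_1=\vt+ru_1\in\Theta$ with $|u_1|\geq1$. In the notation of
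Lemma \ref{sep}, consider the statistic
$$
\Psi=\sum_{n\in J}{\rm sgn}\big(f_n(\vt_1)^2-f_n(\vt)^2\big)X_n^2 .
$$
Let $|\vt'-\vt_1|\leq c_1\rho/N$ with a small $c_1$. On $J$ we have
$|f_n(\vt')|\leq Cw$ and $|f_n(\vt')^2-f_n(\vt_1)^2|\leq Cc_1w\rho$. Hence
$\Ex_{\vt'}\Psi-\Ex_\vt\Psi\geq2c_2|J|w\rho$ for some $c_2>0$.

Under $\vt$ and under $\vt'$ the covariance of $X_J$ has norm at most $Cw^2$. So
the centered statistic is a sum of $|J|$ terms $b_i(\xi_i^2-1)$, with
independent standard normal $\xi_i$ and $|b_i|\leq Cw^2$. Consider the test
which rejects $\vt$ when $\Psi>\Ex_\vt\Psi+c_2|J|w\rho$. By Bernstein's
inequality and $\rho\leq w$, both of its error probabilities are at most
$$
2\exp(-c|J|\rho^2/w^2)\leq2\exp(-cN\rho^2/w).
$$
We have $N^{-2}\leq r\leq2N^{-3/2}$. If $\rho<1$, then
$N\rho^2/w\geq\frac12\min(u_1^2,N^2r|u_1|)\geq|u_1|/2$. If $\rho=1$, then
$N\rho^2/w\geq N/3\geq\sqrt{|u_1|}/3$. In the variable $u$ the test serves an
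interval of radius $c_1\rho/(Nr)\geq c_1$.

Cover $\{|u|>x:\ \vt+ru\in\Theta\}$ by such intervals, with centers in this set
and a bounded number of centers per unit length. Let $\chi$ be the maximum of
the corresponding tests. Then $\Ex_\vt\chi\leq Ce^{-c\sqrt x}$, and
$$
\Ex_\vt(1-\chi)Z_N(u)=\Ex_{\vt+ru}(1-\chi)\leq Ce^{-c\sqrt{|u|}}
$$
on this set. Markov's inequality gives \eqref{t1}.

By \eqref{tv}, $\Ex_\vt|Z_N(u)-1|\leq CL|u|$ if $\vt+ru\in\Theta$. This applies
on at least one of the intervals $[0,\eta]$, $[-\eta,0]$. Therefore
$\Pb_\vt(\int Z_N\,\rd u<\eta/2)\leq CL\eta$. Outside this event and the event in
\eqref{t1} we have $|\tilde\vt_N-\vt|\leq(x+C)r$. Taking $\eta=e^{-c\sqrt x/2}$
and adjusting the constants, we obtain \eqref{t2}. \qed

\begin{lemma}\label{BE}
Let $\vt_N\in\Theta$, $r_N\asymp r(\vt_N)$ and
${\rm dist}(\vt_N,\partial\Theta)/r_N\to\infty$. Define $Z_N$ at $\vt_N$ with
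the scale $r_N$. Suppose that, outside a countable set of $u$, its
finite-dimensional distributions converge to those of a measurable process $Z$
with $Z(u)>0$ and $\Ex Z(u)=1$. Then $\int(1+|u|)Z(u)\rd u<\infty$ a.s., and
$$
\frac{\tilde\vt_N-\vt_N}{r_N}\Longrightarrow
\frac{\int uZ(u)\,\rd u}{\int Z(u)\,\rd u}.
$$
If $L(\vt_N)$ is bounded, the second moments converge as well.
\end{lemma}
{\bf Proof.} Consider integrals of $Z_N\wedge b$ against bounded functions with
compact support. They are bounded, and their joint moments converge by Fubini's
theorem. So they converge jointly in law. Moreover
$$
\Ex(Z_N(u)-b)^+=1-\Ex\big(Z_N(u)\wedge b\big)\longrightarrow\Ex(Z(u)-b)^+ ,
$$
and by dominated convergence the truncation can be removed. The bound
\eqref{t1} now passes to $Z$. It shows that the region $|u|>x$ is negligible as
$x\to\infty$, uniformly in $N$. Since $\nu(\vt_N+r_Nu)/\nu(\vt_N)$ is bounded
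and tends to 1 locally uniformly, the BE converges. The last statement follows
from \eqref{t2}. \qed

Next we give a criterion for local asymptotic normality. Let
$$
j_\ve(f)=\frac{\sigma^2-s^2}{s^2f^2+\ve^2}+\frac{2s^4f^2}{(s^2f^2+\ve^2)^2}
\leq\frac C{f^2+\ve^2}.
$$
For $M=M_N\to\infty$, $M\leq N$, put
\begin{align*}
\Theta_M&=\{\vt\in\Theta:\ {\rm dist}(\vt,\partial\Theta)\geq1/M,\
\langle k\vt\rangle\geq M^{-2}\text{ for }1\leq k\leq M\},\\
I&=\{n\leq N-M:\ |f_n|\leq M^{-4}\}.
\end{align*}
The set $\Theta\setminus\Theta_M$ is a union of $O(M^2)$ intervals of total
length $O(1/M)$. If $\vt\in\Theta_M$, then $I$ is sparse, because for
$n,m\in I$ both $\langle(m-n)\vt\rangle$ and $\langle2n\vt\rangle$ are at most
$M^{-4}$.

\begin{lemma}\label{LAN}
Let $\vt=\vt_N\in\Theta_M$ and $r=r(\vt_N)$. Suppose that
\begin{align}
&r^2K=O(1),\qquad \max_n\,rn/\lambda_n\to0,\label{A1}\\
&\max_{n\notin I}\,\ve/|f_n|\to0,\qquad
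r^2\sum_{n\notin I}n^2/\lambda_n^2\to0,\label{A2}\\
&r^2\sum_n\dot f_n^2\,j_\ve(f_n)\to{\rm I}>0.\label{A3}
\end{align}
Then $(\tilde\vt_N-\vt_N)/r\Rightarrow\cN(0,{\rm I}^{-1})$, with convergence of
second moments.
\end{lemma}
{\bf Proof.} Let $V_u$ be the covariance of $X^N$ at $\vt+ru$, and $V=V_0$. Put
\begin{gather*}
\dot D={\rm diag}\big(\dot f_n1_{\{n\in I\}}\big),\qquad
H=\dot D\Sigma D+D\Sigma\dot D,\\
T=rV^{-1/2}HV^{-1/2},\qquad T_u=V^{-1/2}(V_u-V)V^{-1/2}.
\end{gather*}
We have $|f_n(\vt+ru)-f_n-ru\dot f_n|\leq Cn^2r^2u^2$ and $Nr\to0$. So
\eqref{diag}, \eqref{A1} and \eqref{A2} give $\|T_u-uT\|_{\rm HS}\to0$,
$\|T\|_{\rm HS}=O(1)$ and $\|T\|_{\rm op}\to0$. With the standard normal vector
$\xi=V^{-1/2}X^N$ we obtain
\begin{align*}
\ln Z_N(u)&=-\tfrac12\ln\det(\II+T_u)
+\tfrac12\xi^\top\big(\II-(\II+T_u)^{-1}\big)\xi\\
&=\tfrac u2\big(\xi^\top T\xi-{\rm tr}\,T\big)
-\tfrac{u^2}4\|T\|_{\rm HS}^2+o_P(1).
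\end{align*}
We show that $\frac12\|T\|_{\rm HS}^2\to{\rm I}$. Then Lyapunov's theorem gives
the limit $Z(u)=\exp(u\zeta-u^2{\rm I}/2)$ with $\zeta\sim\cN(0,{\rm I})$, and
Lemma \ref{BE} completes the proof.

Let $V^\circ=D\Sigma D+\ve^2{\rm diag}(1_{\{n\in I\}})$. By \eqref{A2},
$V^\circ\leq V\leq(1+o(1))V^\circ$. So by \eqref{mon} we may replace $\|H\|_V$
by $\|H\|_{V^\circ}$. The number $\frac12\|H\|_{V^\circ}^2$ is the Fisher
information at $a=0$ of the model
$$
X_n=f_nY_n\quad(n\notin I),\qquad X_n=(f_n+a\dot f_n)Y_n+\ve W_n\quad(n\in I).
$$
In this model the $Y_n$, $n\notin I$, are observed, and their law does not
depend on $a$. Condition on them and restrict the diagonal matrices to $I$.
With $U=DSD+\ve^2\II$, the same information equals
$$
{\rm tr}\big(\dot DU^{-1}\dot D(\Sigma_{II}-S)\big)
+\tfrac12\|\dot DSD+DS\dot D\|_U^2 .
$$
By Lemma \ref{interp} and \eqref{mon}, replacing $S$ by $s^2\II$ and
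$\Sigma_{II}$ by $\sigma^2\II$ changes this expression by $o(K)$. After the
replacement it equals $\sum_{n\in I}\dot f_n^2j_\ve(f_n)$. It remains to use
\eqref{A1}--\eqref{A3}. \qed

The criterion applies in two situations.

\begin{lemma}\label{bulk}
Let $\ve\to0$ and $\tau_N=\ve N\to\infty$. There are sets $\BB_N\subset\Theta$
with $\Leb(\Theta\setminus\BB_N)\to0$ and $\sup_{\BB_N}v/\ve\to0$ such that
Lemma \ref{LAN} applies to every sequence $\vt_N\in\BB_N$, with ${\rm I}=1/A$.
\end{lemma}
{\bf Proof.} Put $M=\ve^{-1/8}$, $Q_0=N\tau_N^{-2/3}$ and $Q_1=N\tau_N^{-1/3}$.
Let $\BB_N$ consist of the $\vt\in\Theta_M$ such that
$\langle q\vt\rangle\geq1/Q_1$ for $1\leq q\leq Q_0$, and $|f_n|>M^{-4}$ for
$N-M<n\leq N$. Its complement has measure $O(1/M+Q_0/Q_1)$. On $\BB_N$ we have
$v\leq1/Q_0=\ve\tau_N^{-1/3}$, so $r^2\sim\ve/N^3$.

Dirichlet's theorem with $Q_1$ gives $p/q$ with $|\vt-p/q|\leq q^{-2}$ and
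$Q_0<q\leq Q_1$. Thus $q\ve\to\infty$ and $q/N\to0$. Let $F\geq0$ be 1-periodic,
with integral $O(1)$ and total variation $O(1/\ve)$. By \eqref{block} and
integration by parts (Koksma's inequality), the sum of $F(n\vt)$ over any block
of length $q$ is $q\int F+O(1/\ve)$. The weight $n^2/N^2$ varies by $o(1)$ on a
block. Therefore
$$
\frac1{N^3}\sum_{n=1}^Nn^2F(n\vt)=\frac13\int_0^1F(x)\,\rd x+o(1).
$$
We apply this to
$$
F_1=\frac{\ve}{\cos^2\pi x+\ve^2},\quad F_2=F_11_{\{|\cos\pi x|>\sqrt\ve\}},\quad
F_3=\pi^2\ve\sin^2(\pi x)\,j_\ve(\cos\pi x).
$$
These functions are bounded by $C/\ve$ and have a bounded number of monotone
pieces. We have $\int F_1\leq1$, $\int F_2\leq C\sqrt\ve$, and
$$
\int_0^1F_3\,\rd x=\pi\int_{-1}^1\ve j_\ve(f)\sqrt{1-f^2}\,\rd f\longrightarrow
\pi\Big(\frac{\pi(\sigma^2-s^2)}s+\pi s\Big)=\frac3A .
$$
Finally, $rn/\lambda_n\leq rN/\ve\to0$, and $\ve/|f_n|\leq\sqrt\ve$ outside $I$.
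\qed

\begin{lemma}\label{gap}
Fix $\eta>0$. Let $\vt_N=p/q+y/(qN)\in G_{p/q}\cap\Theta_M$, where
$\Delta(y)\geq\eta$ and
$$
M\to\infty,\qquad q/M^4\to\infty,\qquad Mq/N\to0,\qquad q\ve\to0 .
$$
Then $\sqrt{N^3q\,{\rm I}_q(y)}\,(\tilde\vt_N-\vt_N)\Rightarrow\cN(0,1)$, with
convergence of second moments.
\end{lemma}
{\bf Proof.} Passing to subsequences, assume that the parity of $q$ is fixed and
that $y$ converges. Constants may now depend on $\eta$. We have
$r^2\sim1/(N^3q)$. Lemma \ref{size}(ii) gives $r^2K\leq C$,
$(rn/f_n)^2\leq Cq/N$ and $|f_n|\geq cn/(Nq)$. In particular \eqref{A1} holds.

The indices $n>N-M$ have $\ve/|f_n|\leq Cq\ve$, and they contribute $O(Mq/N)$ to
the sum in \eqref{A2}. The other indices outside $I$ have
$\ve/|f_n|\leq\ve M^4\to0$. For them every $k$ in \eqref{pf} satisfies
$|k|\geq qM^{-4}/\pi-1\to\infty$. By \eqref{riem} and \eqref{dom} their
contribution tends to zero. This proves \eqref{A2}.

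Fix $a\in(0,1)$. By \eqref{dom}, the indices $n<aN$ contribute at most
$C(a+q/N)$ to $r^2\sum n^2/f_n^2$. For $n\in I$ with $n\geq aN$, both $f_n$ and
$\ve/f_n$ tend to zero uniformly, so
$$
\dot f_n^2j_\ve(f_n)=\Big(1+\frac{\sigma^2}{s^2}\Big)\frac{\pi^2n^2}{f_n^2}
\big(1+o(1)\big).
$$
Each $\Phi_k$ in \eqref{riem} is a Riemann sum with mesh $q/N\to0$. By dominated
convergence,
$$
\sum_k\Phi_k=\sum_{k\in\ZZ+q/2}\int_0^1\frac{t^2\,\rd t}{(k+ty)^2}+o(1)
=\pi^2h_q(y)+o(1).
$$
Letting $a\to0$, we get \eqref{A3} with ${\rm I}=\lim{\rm I}_q(y)$. \qed

To add up the contributions of the gaps we use two elementary facts about
Euler's function $\phi$, both obtained by M\"obius inversion. First, an interval
of length $\ell$ contains $\ell\phi(q)+o(q)$ irreducible fractions with
denominator $q$. If $M\to\infty$ and $q/M^4\to\infty$, only $O(q/M+M^2)=o(q)$
gaps with denominator $q$ meet $\Theta$ without lying in $\Theta_M$. Hence,
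uniformly in such $q$,
\begin{equation}\label{phi1}
\sum_{p:\ G_{p/q}\subset\Theta_M}\nu(p/q)=\phi(q)+o(q).
\end{equation}
Second,
\begin{equation}\label{phi2}
\sum_{q\leq x,\ q\text{ odd}}\frac{\phi(q)}q\sim\frac{4x}{\pi^2},\qquad
\sum_{q\leq x,\ q\text{ even}}\frac{\phi(q)}q\sim\frac{2x}{\pi^2}.
\end{equation}
Note also that
\begin{equation}\label{B}
B=\frac4{\pi^2}\int_{-1/2}^{1/2}\frac{\rd y}{{\rm I}_1(y)}
+\frac2{\pi^2}\int_{-1}^{1}\frac{\rd y}{{\rm I}_2(y)} .
\end{equation}

We can now finish the proof of the theorem. Put $l=\ln N$, $\tau_N=\ve N$ and
$R(\vt)=\Ex_\vt(\tilde\vt_N-\vt)^2$, and fix $\eta>0$. Lemmas \ref{bulk} and
\ref{gap} hold along arbitrary sequences, so the convergences in them are
uniform.

If $\tau_N\geq\sqrt l$, take $\BB_N$ from Lemma \ref{bulk}. Otherwise let
$\BB_N=\emptyset$; in this case $\ve/N^3=o(\psi_N)$. In both cases
$$
\int_{\BB_N}R\,\nu\,\rd\vt=A\ve N^{-3}+o(\psi_N).
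$$

If $\tau_N\leq l^2$, put $M=l^{1/8}$. Let $\GG_N$ be the union of the parts
$\{\Delta(y)\geq\eta\}$ of the gaps $G_{p/q}\subset\Theta_M$ with
$l\leq q\leq N/l^3$. Lemma \ref{gap} applies on $\GG_N$. This set is disjoint
from $\BB_N$, since $\ve/v\leq1/l$ on it. By \eqref{phi1}, \eqref{phi2} and
partial summation,
$$
\int_{\GG_N}R\,\nu\,\rd\vt=\sum_{l\leq q\leq N/l^3}\frac{\phi(q)+o(q)}{q^2N^4}
\int_{\Delta(y)\geq\eta}\frac{\rd y}{{\rm I}_q(y)}
=B_\eta\frac{l}{N^4}+o(\psi_N).
$$
Here $B_\eta$ is \eqref{B} with the integrals restricted to
$\Delta(y)\geq\eta$. If $\tau_N>l^2$, let $\GG_N=\emptyset$. The integral is
again $B_\eta l/N^4+o(\psi_N)$, because now $l/N^4=o(\psi_N)$.

Let $\mathbb D_N=\Theta\setminus(\BB_N\cup\GG_N)$. By the choice of $\BB_N$,
$\ve N^{-3}\Leb(\mathbb D_N)=o(\psi_N)$. The gaps with denominator $q$
contribute at most $C/(qN)$ to $\int_\Theta v\,\rd\vt$. So if $\tau_N>l^2$, then
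$\int_\Theta v\,\rd\vt\leq Cl/N=o(\ve)$. If $\tau_N\leq l^2$, then
$$
\int_{\mathbb D_N}v\,\rd\vt\leq\frac{1+C\ln l+o(l)+C\eta l}{N}.
$$
The four terms come from the complement of the gaps, the excluded denominators,
the gaps not contained in $\Theta_M$, and the points with $\Delta(y)<\eta$. Thus
$\int_{\mathbb D_N}r^2\rd\vt\leq(C\eta+o(1))\psi_N$ in all cases.

A probability does not exceed its fourth root, so \eqref{t2} gives
$R\leq Cr^2L^{1/4}$. By the Cauchy--Schwarz inequality and Lemma
\ref{size}(iii),
$$
\int_{\mathbb D_N}R\,\nu\,\rd\vt\leq C\Big(\int_{\mathbb D_N}r^2\rd\vt
\int_\Theta r^2\sqrt L\,\rd\vt\Big)^{1/2}\leq C\big(\eta+o(1)\big)^{1/2}\psi_N .
$$
Since $B_\eta\to B$ as $\eta\to0$, Theorem \ref{T1} is proved. \qed

\bigskip
The second theorem describes the distribution of the error. Denote by
$\tilde u_\tau$ the variable $\tilde u(\cL,\tau)$ of \eqref{Zlim} with $\cL$
drawn from $\mathsf m$.

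\begin{theorem}\label{T2}
{\bf a)} Let $\ve\to0$ and $\ve N\to\infty$. Then
$$
\frac{N^{3/2}}{\sqrt\ve}\,(\tilde\vt_N-\vt)\Longrightarrow\cN(0,A)
$$
under $\Pb_\vt$, uniformly in $\vt$ outside sets whose measure tends to zero,
and hence also under $\Pb$.

{\bf b)} Let $\ve N\to\tau\in[0,\infty)$.
\begin{enumerate}
\item Suppose that, along a subsequence, $\vt_N$ stays in a compact subset of
$\Theta$ and $\cL_N(\vt_N)$ converges to a regular $\cL$. Then along it
$N^2(\tilde\vt_N-\vt_N)\Rightarrow\tilde u(\cL,\tau)$ under $\Pb_{\vt_N}$.
\item Under $\Pb$ we have $N^2(\tilde\vt_N-\vt)\Rightarrow\tilde u_\tau$.
\item $\Pb(|\tilde u_\tau|>x)\sim Bx^{-2}$ as $x\to\infty$.
\item For almost every fixed $\vt$, the law of $N^2(\tilde\vt_N-\vt)$ under
$\Pb_\vt$ has no limit. Its limit points include the laws of
$\tilde u(\cL,\tau)$ for all regular $\cL$.
\end{enumerate}
\end{theorem}

{\bf Proof.} Part a) is contained in Lemma \ref{bulk}. We prove b).

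1. Here constants may depend on $\cL$ and $\tau$. For $n\leq N$ let $(t_n,z_n)$
be a point of $\cL_N(\vt_N)$ with $t_n=n/N$ and the smallest $|z_n|$. Then
$$
f_n(\vt_N+uN^{-2})=\pm\sin\frac{\pi(z_n+t_nu)}N,\qquad
|f_n(\vt_N)|\geq\frac{2|z_n|}N ,
$$
with a sign not depending on $u$. Since $\cL_N(\vt_N)$ converges to a regular
$\cL$, each unit square contains at most $C$ of these points, and
$|z_n|\geq c$. Hence
\begin{equation}\label{zsum}
K\leq CN^4,\qquad \sum_{|z_n|>b}z_n^{-2}\leq C/b\quad(b\geq1).
\end{equation}
Also $v(\vt_N)\leq C/N$. Otherwise, along a further subsequence, $\vt_N$ would
lie in gaps with $q/N\to0$. The vectors $(q/N,y)$ are differences of points of
$\cL_N(\vt_N)$, so in the limit $\cL$ would have two points with the same $t$.
Thus $r(\vt_N)\asymp N^{-2}$ and $L(\vt_N)$ is bounded. By Lemma \ref{BE} it
suffices to prove that the finite-dimensional distributions of $Z_N$, with the
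scale $N^{-2}$, converge to those of $Z_\cL$. We exclude the countably many
values $u=-z/t$ with $(t,z)\in\cL$.

Fix $b\geq1$ such that $\cL$ has no point with $|z|=b$, and let
$I=\{n\leq N:|z_n|\leq b\}$. The points $(t_n,z_n)$, $n\in I$, converge to the
finitely many points of $\cL$ in $(0,1)\times(-b,b)$. These have distinct first
coordinates, so $I$ is sparse. Let $\Qb_u$ be the law of
$$
X_n=f_n(\vt_N)Y_n\quad(n\notin I),\qquad
X_n=f_n(\vt_N+uN^{-2})Y_n+\ve W_n\quad(n\in I).
$$
It is obtained from $\Pb_{\vt_N+uN^{-2}}$ by first freezing the carrier outside
$I$ and then removing the noise outside $I$. By \eqref{tv} and \eqref{zsum}, the
first step costs at most $C|u|b^{-1/2}$ in total variation. By \eqref{mon}, the
second costs at most $C\sum_{n\notin I}\ve^2/f_n^2\leq C/b$. If $\mathsf p_u$
and $\mathsf q_u$ are the densities of these two laws, then
$$
\Big|\frac{\mathsf p_u}{\mathsf p_0}-\frac{\mathsf q_u}{\mathsf q_0}\Big|
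\leq\frac{|\mathsf p_u-\mathsf q_u|}{\mathsf p_0}
+\frac{\mathsf q_u}{\mathsf q_0}\,\frac{|\mathsf q_0-\mathsf p_0|}{\mathsf p_0}.
$$
So, as $b\to\infty$ and uniformly in large $N$, the finite-dimensional
distributions of $Z_N$ are approximated by those of $\mathsf q_u/\mathsf q_0$
under $\Qb_0$.

Under $\Qb_u$ the law of the coordinates outside $I$ does not depend on $u$.
Given them, the vector $(\pm NX_n)_{n\in I}$ is
$$
\cN\big(D_u\mu,\ D_uSD_u+\ve^2N^2\II\big),\qquad
D_u={\rm diag}\Big(N\sin\frac{\pi(z_n+t_nu)}N\Big).
$$
By Lemma \ref{interp}, $S\to s^2\II$ and
$\mu\Rightarrow\cN(0,(\sigma^2-s^2)\II)$. Therefore the finite-dimensional
distributions of $\mathsf q_u/\mathsf q_0$ converge to those of the product
\eqref{Zlim} taken over $|z_i|<b$. As $b\to\infty$ this product tends to
$Z_\cL(u)$, and statement 1 follows.

2. By \eqref{horo} and Skorokhod's representation, there are variables $\vt_N$
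with density $\nu$ such that $(\vt_N,\cL_N(\vt_N))$ converges almost surely to
a pair $(\vt,\cL)$. Here $\vt\in\Theta$, and $\cL$ has the law $\mathsf m$.
Apply statement 1 and dominated convergence.

3. It suffices to let $x\to\infty$ along a sequence of continuity points of the
law of $|\tilde u_\tau|$. By statement 2 we can choose $N=N(x)\geq x^7$ such
that
$$
x^2\,\Pb(|\tilde u_\tau|>x)
=x^2\int_\Theta\Pb_\vt\big(N^2|\tilde\vt_N-\vt|>x\big)\nu(\vt)\,\rd\vt+o(1).
$$
We use the square root of the bound \eqref{t2} together with Lemma
\ref{size}(iii). On $\Theta^0$ we have $r\leq CN^{-2}$, with $C$ depending on
$\tau$. So this set contributes at most $Cx^2e^{-c\sqrt x}\to0$.

The rest of $\Theta$ is covered by gaps with $q\ve<1$. Write $q=aN/x^2$, so that
$a$ runs over a grid of step $x^2/N\to0$. On such a gap $N^2r\leq x\sqrt{2/a}$.
Hence all gaps with denominator $q$ together contribute at most
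$C(x^2/N)\exp(-ca^{1/4})$. The total contribution of $a\notin[1/b,b]$ is
therefore small for large $b$. For $a\in[1/b,b]$, the points with
$\Delta(y)<\eta$ contribute at most $Cb\eta$, and the gaps not contained in
$\Theta_M$, where $M=x$, contribute $o(1)$.

On the remaining set Lemma \ref{gap} applies with $M=x$. The probability under
the integral is then $\Pb(\zeta^2>a{\rm I}_q(y))+o(1)$, where
$\zeta\sim\cN(0,1)$. By \eqref{phi1} and \eqref{phi2}, the contribution of the
odd $q$ converges to
$$
\frac4{\pi^2}\int_{\Delta(y)\geq\eta}\int_{1/b}^b
\Pb\big(\zeta^2>a{\rm I}_1(y)\big)\,\rd a\,\rd y .
$$
For the even $q$ the same holds with $2/\pi^2$ and ${\rm I}_2$. Let $\eta\to0$
and then $b\to\infty$. Since
$\int_0^\infty\Pb(\zeta^2>a{\rm I})\,\rd a=1/{\rm I}$, the limit is \eqref{B}.

4. The flow $\cL\mapsto\cL\,{\rm diag}(e^{-t},e^t)$ is the geodesic flow of a
hyperbolic surface of finite area, and it is ergodic. So for almost every
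$\mathsf g$, the orbit of $\Gamma\mathsf g$ accumulates at every point of
$\mathcal X$ as $t\to+\infty$. Multiplying $\mathsf g$ on the right by a lower
triangular matrix preserves this property, because the two orbits are
asymptotic after a shift of time. By Fubini's theorem the property holds for
$\mathsf g=\left(\begin{smallmatrix}1&\vt\\0&1\end{smallmatrix}\right)$ with
almost every $\vt$. Since $\ln(N+1)-\ln N\to0$, every $\cL$ is then a limit
point of $\cL_N(\vt)$. Statement 1 gives the claim about limit points.

By \eqref{t2}, each $\tilde u(\cL,\tau)$ has a finite variance. If these laws
were all equal, their mixture, the law of $\tilde u_\tau$, would have a finite
variance too. This contradicts statement 3. \qed

\section{Discussions}

For the sampled cosine, the normalization $N^{3/2}/\sqrt\ve$ suggested by
\cite{CK} gives a Gaussian limit when $\ve N\to\infty$. The variance of this
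limit describes the risk $\mathcal R_N$ if and only if
$\ve N/\ln N\to\infty$. In the range $1\ll\ve N\ll\ln N$ the BE is
asymptotically normal, while its risk comes from the gaps. In Example 1 the
constants are
$$
A=\frac{3\sqrt{2a\tanh(a/2)}}{\pi^2b},\qquad
B=\frac{c_*\tanh(a/2)}{1+\tanh(a/2)} .
$$

The order $r_*=N^{-3/2}\sqrt{\ve+1/N}$ of the typical error cannot be improved
by any estimator $\bar\vt_N$. Indeed, for $\vt'=\vt+2\eta r_*$ the bound
\eqref{tv} gives
$$
\Pb_\vt(|\bar\vt_N-\vt|<\eta r_*)+\Pb_{\vt'}(|\bar\vt_N-\vt'|<\eta r_*)
\leq1+\min\big(1,C\eta r_*\sqrt{K(\vt)}\big).
$$
Integrating and using Lemma \ref{size}(i), we obtain
$\liminf\Pb(|\bar\vt_N-\vt|\geq\eta r_*)\geq1/3$ for small $\eta$.

The average over frequencies is essential. At a fixed fraction in $\Theta$ with
an odd denominator we have $K\leq CN^3$. The same two-point argument shows that
the maximal risk of any estimator is at least $cN^{-3}$, even for $\ve=0$. So
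the minimax criterion does not see the gain described by Theorem \ref{T1}.

Our results concern point samples with a fixed step, and we make no claim about
the joint limit in the continuous time model of \cite{CK}. We have not studied
the maximum likelihood estimator, an unknown phase, or an unknown spectral
density.

\end{document}
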